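# CONVEX DETERMINISTIC EQUIVALENTS OF CHANCE CONSTRAINED TREE, PATH AND CUT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider 0-1 problems with a chance constraint on the total cost. The costs are independent and normal with integer variances, and the probability level exceeds 1/2. We ask how large a second-order cone program must be in order to describe the convex hull of the feasible set exactly. When the underlying polytope is defined by inequalities with coefficients $0,\pm1$, we construct such a program. Its size is polynomial in the size of a linear formulation of the polytope, the length of the data, and the number of solutions needed to solve a one-parameter linear problem. We then prove unconditional lower bounds. For graphs with $n$ vertices and positive variances of polynomial length, the smallest size in the worst case is polynomial for spanning trees, $n^{\Theta(\log n)}$ for paths in acyclic digraphs, and $2^{\Theta(n)}$ for source-sink cuts. The same instances show that the chance constrained cut problem is NP-hard and that, under the Exponential Time Hypothesis, the path problem has no $n^{o(\log n)}$ algorithm.

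## 1. Introduction

Ishii, Shiode and Nishida [14] solved the chance constrained spanning tree problem with independent normal costs in polynomial time. They observed that an optimal tree is a minimal spanning tree for some member of a one-parameter family of linear costs, and that $O(m^2)$ trees cover this family, where $m$ is the number of edges.

Their work raises two questions. Since Charnes and Cooper [6], a main aim of the subject has been to replace a chance constraint by a convex deterministic program, whereas the deterministic equivalent in [14] is still a nonlinear 0-1 problem. Is there an exact convex equivalent of small size? And is the scan of the parametric family only a convenient method, or does it measure the true difficulty of the chance constraint?

This paper answers both questions for three basic network problems. The table gives the worst-case size of the smallest exact second-order cone formulation, for graphs with $n$ vertices and positive integer variances with $n^{O(1)}$ bits.

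| Solutions | Without the chance constraint | With the chance constraint |
|---|---|---|
| spanning trees | $n^{O(1)}$ | $n^{O(1)}$ |
| source-sink paths in acyclic digraphs | $n^{O(1)}$ | $n^{\Theta(\log n)}$ |
| source-sink cuts in digraphs | $n^{O(1)}$ | $2^{\Theta(n)}$ |

All upper bounds come from one construction, whose size is governed by the parametric family. The lower bounds use no complexity assumption, and somewhat weaker ones hold for all semidefinite formulations.

The closest polyhedral work concerns simpler feasible sets. Atamtürk and Narayanan [1] describe the hull over the whole cube by exponentially many polymatroid inequalities. Yu and Ahmed [21] treat a cardinality constraint with equal variances, and Yu and Küçükyavuz [22] give facets for two distinct variances. On the algorithmic side, Nikolova, Kelner, Brand and Mitzenmacher [19] solve the path problem in time $n^{O(\log n)}$ and leave polynomial solvability open. Approximation schemes are given in [18]. The survey [4] raises the question whether uncertainty of this uncorrelated kind makes any tractable problem NP-hard. Theorem 4 answers the latter question, and the former under the Exponential Time Hypothesis (ETH).

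We use several known ideas. Describing many pieces with few constraints, one scale at a time, goes back to [2]; see also [3]. Hashing modulo small primes is as in [10]. Path and cut problems with many parametric breakpoints are due to Carstensen [5], and our network for paths follows the three-copy recursion of [11,17]. What we add there is a choice of weights that puts exactly the desired solutions on a parabola. Deriving lower bounds from a face that projects onto the correlation polytope is the method of [9].

Section 2 formulates the problem. Section 3 introduces an auxiliary parametric problem and replaces it by a few local functions at each scale. Section 4 uses them to construct the formulation. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2. Problem Formulation

Let $\mathcal X\subseteq\{0,1\}^m$ be a nonempty set of solutions. Coordinate $e$ has a random cost $c_e$ with distribution $N(\mu_e,\sigma_e^2)$, and the costs are independent. Put
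$$E(X)=\sum_e\mu_ex_e,\qquad v(X)=\sum_e\sigma_e^2x_e,\qquad D(X)=v(X)^{1/2}.$$
We assume that the $\sigma_e^2$ are nonnegative integers and that $D(X)>0$ on $\mathcal X$. Let $S=1+\sum_e\sigma_e^2$.

Let $\frac12<\alpha<1$ and $q=F^{-1}(\alpha)$, where $F$ is the standard normal distribution function. The problem is

$$P^q:\quad\text{Minimize } f\quad\text{subject to }\ \Pr\Big\{\sum_ec_ex_e\le f\Big\}\ge\alpha,\quad X\in\mathcal X .$$

The convex hull of its feasible pairs $(X,f)$ is the image of the polyhedron
$$\mathcal P=\operatorname{conv}\{(X,z)\mid X\in\mathcal X,\ z\ge D(X)\}\tag{2.1}$$
under the affine bijection $(x,z)\mapsto(x,E(x)+qz)$ (see the Appendix). Thus one description of $\mathcal P$ gives a convex equivalent of $P^q$ for all means and all levels.

A *conic formulation* of a set represents it as an affine image of the solution set of finitely many linear equations, linear inequalities and second-order cone constraints. Its *size* is the number of inequalities plus the total dimension of the cones. It is *linear* if it has no cones. A *semidefinite formulation* uses equations and a linear matrix inequality, and its size is the order of the matrix. In each case, passing to a face of a polyhedron or to an affine image does not increase the size.

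For the upper bound we assume the following.

(A1) $\operatorname{conv}\mathcal X=\{x\mid Ax\le a\}$ for a matrix $A$ with entries $0,\pm1$ and any number of rows.

(A2) $\operatorname{conv}\mathcal X$ has a linear formulation of size $L$.

(A3) For any two affine functions $w,w'$, some list of at most $K$ solutions contains a minimizer of $w+tw'$ over $\mathcal X$ for every $t\in[0,1]$.

Call an affine function $y$ *admissible* if $y(X)\le D(X)$ for all $X\in\mathcal X$.

**Property 1.** $(x,z)\in\mathcal P$ if and only if $x\in\operatorname{conv}\mathcal X$ and $z\ge y(x)$ for every admissible $y$.

*Proof:* For $x\in\operatorname{conv}\mathcal X$, the least $z$ with $(x,z)\in\mathcal P$ is the minimum of $\sum_X\beta_XD(X)$ over all convex combinations $\sum_X\beta_XX=x$. The dual linear program maximizes $y(x)$ over admissible $y$. □

## 3. Auxiliary Problem and Its Local Functions

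In Sections 3 and 4 we divide $z$ and all $\sigma_e$ by $S$. Then $0<D(X)<1$. Distinct values of $D^2$ differ by at least $1/S^2$, so distinct values of $D$ differ by at least $1/(2S^2)$.

Fix an admissible $y$ throughout this section. For $t\in[0,1]$ consider the auxiliary problem

$$P^y_t:\quad\text{Minimize } H(t,X)=v(X)-2t\,y(X)+t^2\quad\text{subject to } X\in\mathcal X .$$

As in [14], this is an ordinary linear problem for each value of the parameter.

**Property 2.** There is a set $U$ of at most $K$ values of $D$ such that $H(t,X)\ge\operatorname{dist}(t,U)^2$ for all $t\in[0,1]$ and $X\in\mathcal X$.

*Proof:* Let $U$ consist of the values of $D$ on the list that (A3) gives for $P_t^y$. If $X_t$ is a minimizer from the list, then
$$H(t,X)\ge H(t,X_t)\ge(t-D(X_t))^2,$$
because $t\ge0$ and $y(X_t)\le D(X_t)$. □

**Lemma 1.** Let $w$ be an affine function that is nonnegative on $\mathcal X$, and let $M>0$. There is an affine function $\bar w$ such that, on $\mathcal X$,
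$$\min\{w,M\}\le\bar w\le\min\{w,(m^2+1)M\}.$$

*Proof:* We may assume that each inequality in (A1) is tight at some solution. Then its slack $s_i(X)=a_i-A_iX$ takes values in $\{0,1,\dots,m\}$. By duality and Carathéodory's theorem,
$$w=\beta_0+\sum_{i\in I}\beta_is_i,\qquad|I|\le m,\quad\beta_0,\beta_i\ge0 .$$
Obtain $\bar w$ by replacing each coefficient, including $\beta_0$, by its minimum with $M$. Both upper bounds follow. If some term is decreased at $X$, then this term is still at least $M$, since the slacks are integers. Otherwise $\bar w(X)=w(X)$. □

Let $B=2m+1$, so that $B^2\ge4(m^2+1)$. Let $\delta_j=B^{-j}$, and let $J$ be the least integer with $B^J>6S^2$. For $0\le j\le J$ and $0\le k<B^j$, the *cell* $(j,k)$ is the interval $[k\delta_j,(k+1)\delta_j]$. We write its points as $(k+\theta)\delta_j$ with $\theta\in[0,1]$. Its *children* are the cells $(j+1,Bk+b)$ with $0\le b<B$.

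A cell of level $j$ is *live* if its distance from $U$ is less than $B\delta_j$. The cell $(0,0)$ is live, and so is the parent of any live cell. Each level has at most $(2B+1)K$ live cells. Put
$$h_j(t)=\min\{\operatorname{dist}(t,U),\delta_j\}^2 .$$

A *local function* is a function
$$g(\theta,x)=w(x)+\theta w'(x)+c\,\theta^2,\tag{3.1}$$
where $w,w'$ are affine and $c$ is a constant, called the *leading coefficient*. An example is $H$. We write $g^b(\theta,x)=g((b+\theta)/B,x)$, which is a local function with leading coefficient $c/B^2$. Inequalities between local functions are meant for all $\theta\in[0,1]$ and $X\in\mathcal X$.

**Lemma 2.** Each live cell $(j,k)$ can be given a local function $G_{j,k}$ with leading coefficient $\delta_j^2$, so that $G_{0,0}=H$ and

(a) $G_{j,k}(\theta,X)\ge h_j((k+\theta)\delta_j)$;

(b) $G_{j,k}\le\delta_{j-1}^2$ if $j\ge1$;

(c) $G_{j,k}\le G^b_{j-1,k'}$ if $j\ge1$ and $k=Bk'+b$ with $0\le b<B$.

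*Proof:* For $j=0$, (a) follows from Property 2. Let $j\ge1$, write $\delta=\delta_j$, and suppose that the function of the parent $(j-1,k')$ has been defined. Since $G^b_{j-1,k'}$ has leading coefficient $\delta^2$, there are affine functions $w_0,w_1$ with
$$G^b_{j-1,k'}=(1-\theta)w_0+\theta w_1-\delta^2\theta(1-\theta).$$
Put $\kappa(\theta)=h_j((k+\theta)\delta)+\delta^2\theta(1-\theta)$. By (a) for the parent and $h_{j-1}\ge h_j$,
$$(1-\theta)w_0(X)+\theta w_1(X)\ge\kappa(\theta).\tag{3.2}$$
In particular $w_0\ge\kappa(0)\ge0$ and $w_1\ge\kappa(1)\ge0$ on $\mathcal X$. Apply Lemma 1 with $M=4\delta^2$ and define
$$G_{j,k}=(1-\theta)\bar w_0+\theta\bar w_1-\delta^2\theta(1-\theta).$$
Then (c) holds. So does (b), since $4(m^2+1)\delta^2\le\delta_{j-1}^2$.

For (a) it suffices to show that
$$(1-\theta)\min\{w_0(X),M\}+\theta\min\{w_1(X),M\}\ge\kappa(\theta).\tag{3.3}$$
The function $\kappa$ has Lipschitz constant at most $2\delta^2+\delta^2$, and $\kappa(0),\kappa(1)\le\delta^2$. Therefore
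$$\kappa(\theta)\le(1-\theta)\kappa(0)+\theta M,\qquad\kappa(\theta)\le(1-\theta)M+\theta\kappa(1),\qquad\kappa(\theta)\le M.$$
These give (3.3) when only $w_1(X)$, only $w_0(X)$, or both exceed $M$, respectively. In the remaining case (3.3) is (3.2). □

The live cells depend on $y$, but the formulation must not. We therefore keep only the residue of a cell number modulo a small prime. A cell that is not live may then be confused with a live one. Bound (b) makes this confusion harmless. Let
$$\Pi=J^2(2B+1)^2K^2\lceil\log_2B\rceil .$$

**Lemma 3.** For one of the first $\Pi$ primes $p$, there are local functions $g_{j,r}$ ($0\le j\le J$, $r\in\mathbb Z_p$) with leading coefficients $\delta_j^2$, such that $g_{0,0}=H$ and

(a) $g^b_{j,r}\ge g_{j+1,Br+b}$ for all $j<J$, $r\in\mathbb Z_p$ and $0\le b<B$;

(b) for each $r$ there is a real $\theta_r$ with $g_{J,r}(\theta,X)\ge\delta_J^2(\theta-\theta_r)^2$.

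*Proof:* There are at most $J(2B+1)^2K^2/2$ pairs of distinct live cells of equal level. The difference of the two cell numbers in a pair has at most $J\log_2B$ prime divisors. Hence one of the first $\Pi$ primes, say $p$, divides none of these differences.

Put $g_{j,r}=G_{j,k}$ if there is a live cell $(j,k)$ with $k\equiv r\pmod p$; such a cell is unique. Otherwise give $g_{j,r}$ the *default value* $\delta_j^2(1+\theta^2)$. In both cases
$$g_{j+1,r}\le\delta_j^2\qquad(0\le j<J).\tag{3.4}$$

(a) Suppose that $g_{j,r}=G_{j,k}$. If the child $(j+1,Bk+b)$ is live, we use Lemma 2(c). If it is not live, its distance from $U$ is at least $B\delta_{j+1}=\delta_j$, and Lemma 2(a) gives $g_{j,r}^b\ge\delta_j^2$. This inequality also holds when $g_{j,r}$ has the default value. In these two cases (3.4) completes the proof.

(b) For the default value take $\theta_r=0$. Now consider a live cell of level $J$. Since $3\delta_J<1/(2S^2)$, at most one point $u\in U$ lies within distance $\delta_J$ of the cell. Let $u'$ be the point of the cell nearest to $u$, or any point of the cell if there is no such $u$. Every $t$ in the cell satisfies $|t-u'|\le\min\{\operatorname{dist}(t,U),\delta_J\}$. So Lemma 2(a) gives (b), with $\theta_r$ the local coordinate of $u'$. □

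## 4. Formulation for $\mathcal P$

Write $\hat X=(1,X)$, and let $\mathcal K\subseteq\mathbb R^{1+m}$ be the cone generated by these vectors. The first coordinate of $\xi\in\mathbb R^{1+m}$ is $\xi_0$. For an affine function $w$, the value $w(\xi)$ is obtained by multiplying the constant term by $\xi_0$. Since $\operatorname{conv}\mathcal X$ is bounded, homogenizing (A2) gives a linear formulation of $\mathcal K$ of size $L+1$.

Define the convex cone
$$\mathcal C=\{(\xi,\zeta,\eta)\mid\zeta\in\mathcal K,\ \ \xi-\zeta\in\mathcal K,\ \ \eta\ge0,\ \ \xi_0\eta\ge\zeta_0^2\},$$
which has a conic formulation of size $2L+O(1)$. Define also
$$\Phi(\theta,X)=(\hat X,\theta\hat X,\theta^2),\qquad T_b(\xi,\zeta,\eta)=\Big(\xi,\ \frac{b\xi+\zeta}{B},\ \frac{b^2\xi_0+2b\zeta_0+\eta}{B^2}\Big).$$
Then $\Phi(\theta,X)\in\mathcal C$ for $\theta\in[0,1]$ and $X\in\mathcal X$. For $g$ as in (3.1) and $Z=(\xi,\zeta,\eta)$, put $\langle g,Z\rangle=w(\xi)+w'(\zeta)+c\eta$. Expanding the definitions gives
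$$T_b\Phi(\theta,X)=\Phi\Big(\frac{b+\theta}B,X\Big),\qquad\langle g,T_bZ\rangle=\langle g^b,Z\rangle .\tag{4.1}$$

**Lemma 4.** Let $g$ have leading coefficient $c\ge0$, and let $g\ge c(\theta-u)^2$ for some real $u$. Then $\langle g,Z\rangle\ge0$ for all $Z\in\mathcal C$.

*Proof:* We have $g=c(\theta-u)^2+(1-\theta)w_0+\theta w_1$, where $w_0,w_1$ are affine and nonnegative on $\mathcal X$. Hence
$$\langle g,Z\rangle=c(\eta-2u\zeta_0+u^2\xi_0)+w_0(\xi-\zeta)+w_1(\zeta),$$
and each term is nonnegative on $\mathcal C$. □

**[Formulation]**

*Step 0:* Introduce the variables $(x,z)$ and require $(1,x)\in\mathcal K$. Carry out Steps 1 and 2 for each of the first $\Pi$ primes $p$, with new auxiliary variables each time.

*Step 1:* Introduce $V_{j,r}$ for $0\le j\le J$ and $Z_{j,r,b}\in\mathcal C$ for $0\le j<J$, where $r\in\mathbb Z_p$ and $0\le b<B$. For $j<J$ require
$$V_{j,r}=\sum_bT_bZ_{j,r,b},\qquad V_{j+1,r'}=\sum_{(r,b):\,Br+b\equiv r'}Z_{j,r,b}.\tag{4.2}$$

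*Step 2:* Require $V_{0,r}=0$ for $r\ne0$. Writing $V_{0,0}=(\xi,\zeta,\eta)$, require
$$\zeta=(1,x),\qquad 2z\ge v(\xi)+\eta .\tag{4.3}$$

**Theorem 1.** Under (A1)–(A3), the projection of this system onto $(x,z)$ is exactly $\mathcal P$. Its size is polynomial in $m$, $L$, $K$ and $\log S$. Its coefficients are rational if those in (A2) are.

*Proof:* (Validity) The projection is convex. To see that it contains $\mathcal P$, it suffices to consider $(X,z)$ with $X\in\mathcal X$ and $z\ge t=D(X)$. Put
$$k_j=\lfloor tB^j\rfloor,\qquad\theta_j=tB^j-k_j,\qquad b_j=k_{j+1}-Bk_j .$$
Then $k_0=0$, $\theta_0=t$ and $\theta_j=(b_j+\theta_{j+1})/B$. For each $p$, read $k_j$ modulo $p$ and set
$$V_{j,k_j}=\Phi(\theta_j,X)/t,\qquad Z_{j,k_j,b_j}=\Phi(\theta_{j+1},X)/t .$$
Set all other $V$ and $Z$ to zero. Then (4.2) follows from (4.1). Moreover $V_{0,0}=(\hat X/t,\hat X,t)$, so $v(\xi)+\eta=2t$ and (4.3) holds.

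(Exactness) Take any solution of the system and any admissible $y$. Let $p$ and $g_{j,r}$ be given by Lemma 3. Using the variables that belong to $p$, put
$$\Sigma_j=\sum_r\langle g_{j,r},V_{j,r}\rangle .$$
By (4.1) and (4.2),
$$\Sigma_j-\Sigma_{j+1}=\sum_{r,b}\langle g^b_{j,r}-g_{j+1,Br+b},\,Z_{j,r,b}\rangle .$$
Each difference on the right has leading coefficient zero and is nonnegative by Lemma 3(a). Lemma 4 gives $\Sigma_j\ge\Sigma_{j+1}$. Each $V_{J,r}$ is a sum of elements of $\mathcal C$, so Lemmas 3(b) and 4 give $\Sigma_J\ge0$. Therefore
$$0\le\Sigma_0=\langle H,V_{0,0}\rangle=v(\xi)-2y(x)+\eta\le2z-2y(x).$$
By Step 0 and Property 1, $(x,z)\in\mathcal P$.

(Size) The first $\Pi$ primes are $O(\Pi\log\Pi)$. So the system contains $O(JB\,\Pi^2\log\Pi)$ copies of $\mathcal C$, and $J=O(\log S)$. □

From now on graphs have $n$ vertices and no parallel edges. In the *path problem*, $\mathcal X$ consists of the paths from a source $s$ to a sink $s'$ in an acyclic digraph. In the *cut problem*, $\mathcal X$ consists of the arc sets that meet every path from $s$ to $s'$, in a digraph having such a path.

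**Theorem 2.** For positive integer variances, $\mathcal P$ has a rational conic formulation of size

(a) $(n\log S)^{O(1)}$ for the spanning trees of a connected graph;

(b) $n^{O(\log n)}(\log S)^{O(1)}$ for the path problem;

(c) $2^{O(n)}(\log S)^{O(1)}$ for the cut problem.

*Proof:* (a) Edmonds' description [7] gives (A1), and Martin's formulation [16] gives $L=O(mn)$. The order of the edge costs changes at no more than $\binom m2$ parameter values. Hence $K\le\binom m2+1$, as in [14].

(b) The flow constraints give (A1) and $L=m$. Gusfield [12] proved that the parametric shortest path length has $n^{O(\log n)}$ linear pieces, which gives (A3).

(c) Add a 0-1 coordinate $\rho_i$ of variance zero for each vertex, and require $\rho_s=1$, $\rho_{s'}=0$ and $x_{il}\ge\rho_i-\rho_l$ for each arc $(i,l)$. The enlarged solution set projects onto $\mathcal X$. Together with the bounds $0$ and $1$, the system is totally unimodular, which gives (A1) and $L=O(n^2)$. For fixed $\rho$, an arc that is not forced is chosen according to the sign of its cost, and this sign changes at most once. Hence $K\le2^n(n^2+1)$. Apply Theorem 1 and project out $\rho$. □

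## 5. Lower Bounds for Paths and Cuts

We return to integer variances. Consider an instance with nonnegative integer means and positive integer variances. Call it *$N$-universal* if there is an integer $f_0$ with the following properties.

(U1) $E(X)+D(X)\ge f_0$ for all $X\in\mathcal X$.

(U2) The solutions attaining equality can be indexed as $X^b$, $b\in\{0,1\}^N$, so that each of the functions $b_i$, $1-b_i$ and $b_ib_l$ is the sum of a fixed set of coordinates of $X^b$.

**Lemma 5.** The cut problem has an $N$-universal instance with $2N+2$ vertices and data of $O(N)$ bits.

*Proof:* The vertices are $s$, $s'$ and $u_i,u_i'$ for $1\le i\le N$. Put $w_i=3^i$. The arcs are as follows.

| Arcs | Mean | Variance |
|---|---|---|
| $(u_i,s')$ and $(s,u_i')$ | $3^N-w_i$ | $2w_i^2+4Nw_i+2N$ |
| $(s,u_i)$ and $(u_i',s')$ | $3^N$ | $2N$ |
| $(u_i,u_l')$ for $i\ne l$ | $0$ | $4w_iw_l$ |

First let $X$ be the set of arcs leaving a vertex set that contains $s$ but not $s'$. Let $b_i=1$ if $u_i$ is inside this set and $b_i'=1$ if $u_i'$ is outside it, and let these numbers be zero otherwise. Put $Y=\sum_iw_i(b_i+b_i')$ and $\Delta_i=b_i-b_i'$.

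The set $X$ contains exactly $2N$ arcs from the first two rows. So $E(X)=2N3^N-Y$, and
$$D(X)^2=4N^2+4NY+2\sum_iw_i^2(b_i+b_i')+4\sum_{i\ne l}w_iw_lb_ib_l' .$$
Expanding $Y^2$ gives
$$D(X)^2-(Y+2N)^2=\sum_iw_i^2\Delta_i^2-\sum_{i\ne l}w_iw_l\Delta_i\Delta_l=\sum_iw_i\Delta_i\Big(w_i\Delta_i-2\sum_{l<i}w_l\Delta_l\Big).$$
Since $2\sum_{l<i}w_l<w_i$, every term of the last sum with $\Delta_i\ne0$ is positive. Hence $E(X)+D(X)\ge f_0=2N(3^N+1)$, with equality exactly when $b=b'$.

Any other solution strictly contains one of this form, and so has a strictly larger value of $E+D$. Finally, when $b=b'$, the coordinates of the arcs $(u_i,s')$, $(s,u_i)$ and $(u_i,u_l')$ are $b_i$, $1-b_i$ and $b_ib_l$. □

We next construct the network for paths. Fix integers $k,Q\ge2$. Put $C=kQ$, and now let $w_j=(32C)^{k-j}$ for $0\le j\le k$.

For an integer $\gamma$ with $|\gamma|\le w_j/2$ we define a layered network $\mathcal N_j(\gamma)$. Each layer has vertices labelled $0,1,\dots,C$. Each arc carries two numbers $y$ and $a$, which are added along paths.

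The network $\mathcal N_0(\gamma)$ has two layers, joined by the arcs $c\to c$ with $y=\gamma c$ and $a=\gamma^2c^2$.

For $j\ge1$ put $\gamma'=2\gamma-2w_j$ and $\gamma''=2w_j$. Note that $w_j\le|\gamma'|\le3w_j\le w_{j-1}/2$. The network $\mathcal N_j(\gamma)$ consists of five parts in series:

1. a copy of $\mathcal N_{j-1}(\gamma')$, with $y$ and $a$ multiplied by $\frac14$;
2. *up arcs* $c\to c'$ for $0\le c'-c<Q$, with $y=0$ and $a=-(\gamma'c-\gamma''c')^2/8$;
3. a copy of $\mathcal N_{j-1}(\gamma'')$, with $y$ and $a$ multiplied by $\frac12$;
4. *down arcs* $c'\to c$ for $0\le c'-c<Q$, with $y=0$ and $a=-(\gamma'c-\gamma''c')^2/8$;
5. a copy of $\mathcal N_{j-1}(\gamma')$, with $y$ and $a$ multiplied by $\frac14$.

Paths run from the first layer to the last. Every path in $\mathcal N_0(\gamma)$ is called *regular*, with the empty string. A path in $\mathcal N_j(\gamma)$ is *regular with string* $(d_1,\dots,d_j)$ if its three subpaths are regular with string $(d_1,\dots,d_{j-1})$, and its up arc and down arc both have $c'-c=d_j$.

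By induction, a regular path ends at the label at which it starts. Also, for $d\in\{0,\dots,Q-1\}^j$ and $c+\sum_id_i\le C$, exactly one regular path with string $d$ starts at $c$.

**Lemma 6.** For a path $\pi$ in $\mathcal N_j(\gamma)$, put $\varepsilon(\pi)=a(\pi)-y(\pi)^2$.

(a) If $\pi$ is regular with string $d$ and starts at $c$, then $\varepsilon(\pi)=0$ and $y(\pi)=\gamma c+\sum_{i=1}^jw_id_i$.

(b) If $\pi$ is not regular, then $\varepsilon(\pi)\ge w_j^2/16$.

*Proof:* The case $j=0$ is immediate. For $j\ge1$, let $y_i$ and $\varepsilon_i$ ($i=1,2,3$) be the values of the three subpaths before multiplication. Then $y(\pi)=(y_1+2y_2+y_3)/4$ and
$$\varepsilon(\pi)=\frac{\varepsilon_1+2\varepsilon_2+\varepsilon_3}4+\frac{(y_1-y_2)^2}8+\frac{(y_3-y_2)^2}8+\frac{(y_1-y_3)^2}{16}-R,\tag{5.1}$$
where $-R$ is the sum of the $a$-values of the up arc and the down arc. We have $0\le R\le2(5Cw_j)^2/8<7C^2w_j^2$. By induction, all $\varepsilon_i$ are nonnegative.

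*Case 1: some subpath is not regular.* The first term of (5.1) is at least $w_{j-1}^2/64=16C^2w_j^2$, and (b) follows.

*Case 2: the subpaths are regular, but their strings are not all equal.* The second string differs from the $i$-th for $i=1$ or $i=3$. Distinct strings give distinct multiples of $w_{j-1}$ as values of $\sum_{l<j}w_ld_l$. Hence
$$|y_i-y_2|\ge w_{j-1}-5Cw_j=27Cw_j,$$
and (b) again follows from (5.1).

*Case 3: the subpaths are regular with a common string.* Let them start at $c_1,c_2,c_3$, and put $T=\sum_{l<j}w_ld_l$. Then
$$y_1=T+\gamma'c_1,\qquad y_2=T+\gamma''c_2,\qquad y_3=T+\gamma'c_3 .$$
The up arc is $c_1\to c_2$ and the down arc is $c_2\to c_3$. So $R$ cancels the second and third terms of (5.1), and $\varepsilon(\pi)=\gamma'^2(c_1-c_3)^2/16$.

If $c_1\ne c_3$, the path is not regular and (b) holds. If $c_1=c_3$, the path is regular with $d_j=c_2-c_1$. In that case $\varepsilon(\pi)=0$ and
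$$y(\pi)=T+\tfrac12(\gamma'c_1+\gamma''c_2)=T+\gamma c_1+w_jd_j .\qquad\square$$

**Lemma 7.** The path problem has an instance with $n=2\cdot3^k(kQ+1)$ vertices, with nonnegative integer means and positive integer variances of $O(k\log(kQ))$ bits, that satisfies (U1) and the following.

(a) The paths attaining equality correspond bijectively to the strings $d\in\{0,\dots,Q-1\}^k$.

(b) For any $i<j$ and digits $u,u'$, there is an arc that such a path uses if and only if $d_i=u$ and $d_j=u'$.

For $Q=2^k$ this instance is $k^2$-universal.

*Proof:* Take $\mathcal N_k(0)$. The source and the sink are the vertices labelled $0$ in its first and last layers. Every path has $\ell=2\cdot3^k-1$ arcs. With $\Gamma=5Cw_0$, every arc $e$ has $|y_e|\le\Gamma$ and $|a_e|\le\Gamma^2$. Define
$$\mu_e=4^k(\Gamma-y_e),\qquad\sigma_e^2=16^k\big(a_e+6\ell\Gamma y_e+9\ell\Gamma^2\big).$$
These are integers of the stated length, with $\mu_e\ge0$ and $\sigma_e^2>0$. For a path $\pi$,
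$$E(\pi)=4^k(\ell\Gamma-y(\pi)),\qquad D(\pi)^2=16^k\big((y(\pi)+3\ell\Gamma)^2+\varepsilon(\pi)\big),$$
and $y(\pi)+3\ell\Gamma>0$. By Lemma 6, $E(\pi)+D(\pi)\ge4^{k+1}\ell\Gamma$, with equality exactly for regular paths. Every string occurs, since $k(Q-1)\le C$. This proves (a).

For (b), descend from $\mathcal N_k(0)$ to a copy of level $i$. Choose the middle subnetwork when leaving level $j$, and the first subnetwork at every other level. The regular path with string $d$ enters this copy at label $d_j$. Its up arc there is $d_j\to d_j+d_i$. So the required arc is the up arc $u'\to u'+u$ of this copy.

If $Q=2^k$, read each digit as $k$ bits. Each function in (U2) is 0-1 valued and depends on at most two digits. By (b), it is a sum of arc coordinates. □

Let $\mathrm{COR}(N)=\operatorname{conv}\{bb^{\mathsf T}\mid b\in\{0,1\}^N\}$. We use three known bounds.

(F1) Every formulation of $\mathrm{COR}(N)$ by $2\times2$ semidefinite blocks has $2^{\Omega(N)}$ blocks (Fawzi and Parrilo [8]). A second-order cone of dimension $r$ can be expressed by $O(r)$ such blocks [2]. So every conic formulation of $\mathrm{COR}(N)$ has size $2^{\Omega(N)}$.

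(F2) Every semidefinite formulation of $\mathrm{COR}(N)$ has size $2^{\Omega(N^{2/13})}$ (Lee, Raghavendra and Steurer [15]).

(F3) For even $r$, every semidefinite formulation of the perfect matching polytope of the complete graph on $r$ vertices has size $2^{\Omega(r)}$. This is from the recent preprint [20]. We use it only for the semidefinite bound in Theorem 3(a).

**Theorem 3.** (a) There are instances of the path problem, with positive variances of $O(\log^2n)$ bits, for which every conic formulation of $\mathcal P$ has size $n^{\Omega(\log n)}$. There are also such instances for which every semidefinite formulation has size $n^{\Omega(\log n/\log\log n)}$.

(b) There are instances of the cut problem, with positive variances of $O(n)$ bits, for which every conic formulation of $\mathcal P$ has size $2^{\Omega(n)}$ and every semidefinite formulation has size $2^{\Omega(n^{2/13})}$.

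*Proof:* In an $N$-universal instance, the inequality $E(x)+z\ge f_0$ is valid for $\mathcal P$. The face it defines is the convex hull of the points $(X^b,D(X^b))$. By (U2), a linear map takes this face onto $\mathrm{COR}(N)$.

Now (b) follows from Lemma 5, (F1) and (F2). For the first part of (a), use (F1) and Lemma 7 with $Q=2^k$. There $N=k^2$ and $\log n=\Theta(k)$.

For the second part of (a), let $k$ be even and put $h=\lceil k/\log_2k\rceil$, $r=kh$ and $Q=r^h$. Then $Q=2^{O(k)}$, so again $\log n=\Theta(k)$. Read a string as a map $\phi$ from $\{1,\dots,r\}$ to itself, each digit recording $h$ of its values.

The map $\phi$ describes a perfect matching if and only if $\phi(i)\ne i$ for all $i$, and $\phi(i)=l$ implies $\phi(l)=i$. Each of these conditions involves at most two digits. In the face $E(x)+z=f_0$, set to zero all arcs of Lemma 7(b) that record a violation. The vertices of the resulting face correspond exactly to the perfect matchings. The indicator of $\phi(i)=l$ is linear on this face, so the face projects onto the perfect matching polytope. By (F3), the size is $2^{\Omega(k^2/\log k)}=n^{\Omega(\log n/\log\log n)}$. □

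The same instances limit all exact algorithms, whether or not they use a formulation.

**Theorem 4.** Given nonnegative integer means, positive integer variances and an integer $f$, all in binary, consider the question whether some $X\in\mathcal X$ satisfies $\Pr\{\sum_ec_ex_e\le f\}\ge F(1)$.

(a) For the cut problem this question is NP-complete.

(b) For the path problem it cannot be decided in time $n^{o(\log n)}$ unless ETH fails, even for data of $O(\log^2n)$ bits.

*Proof:* The condition is $E(X)+D(X)\le f$. It can be checked by squaring, so the question is in NP.

Take a graph on $N$ vertices with independence number $\iota$. We have
$$\min_{b\in\{0,1\}^N}\Big(\sum_i(1-b_i)+\sum_{il\text{ an edge}}b_ib_l\Big)=N-\iota,$$
because removing one end of each induced edge leaves an independent set. In an $N$-universal instance, (U2) gives a linear function $\psi$ with nonnegative integer coefficients such that $\psi(X^b)$ is the expression being minimized.

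For any solution $X$ other than the $X^b$, the integer $\nu=f_0-E(X)$ is less than $D(X)$. Then $D(X)-\nu\ge1/(2S)$. This is clear if $\nu<0$, and otherwise it follows from $D(X)^2-\nu^2\ge1$ and $D(X)\le S$.

Put $\Lambda=2NS$. Replace the means by $\Lambda\mu_e+\psi_e$ and the variances by $\Lambda^2\sigma_e^2$. The new objective is $\Lambda(E+D)+\psi$. It is at least $\Lambda f_0+N$ outside the solutions $X^b$, so its minimum is $\Lambda f_0+N-\iota$.

With Lemma 5, this is a polynomial reduction from the independent set problem, which proves (a). For (b), add isolated vertices so that $N=k^2$, and use Lemma 7. The instance has $n=2^{\Theta(\sqrt N)}$ vertices and is built in time $n^{O(1)}$. An $n^{o(\log n)}$ algorithm would therefore compute $\iota$ in time $2^{o(N)}$, which contradicts ETH by [13]. □

**Remark 1.** The lower bounds for paths also hold for the assignment problem, if zero variances are allowed. Give every vertex except the sink a left copy, and every vertex except the source a right copy. Turn each arc into an edge from the left copy of its tail to the right copy of its head. Join the two copies of each inner vertex by an edge of mean and variance zero. Since the network is acyclic, the perfect matchings correspond to the source-sink paths.

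## 6. Conclusion

For independent normal costs with positive integer variances, the chance constrained spanning tree problem has an exact convex deterministic equivalent of polynomial size. Besides the standard descriptions of the tree polytope, the proof uses only the short parametric list on which the algorithm of [14] rests. For paths and cuts this list can be long, and no conic formulation improves on its worst-case length by more than a polynomial. Under ETH, the parametric algorithm of [19] for paths is optimal up to the constant in the exponent.

The polynomial in Theorem 1 has a high degree, and the formulation is not meant for computation as it stands. A much smaller one for spanning trees would be useful. We do not know whether assumption (A1) can be removed, or whether the bound of Remark 1 is the true order for the assignment problem.

## References

[1] Atamtürk, A. and Narayanan, V.: Polymatroids and Mean-Risk Minimization in Discrete Optimization. *Operations Research Letters*, Vol.36, (2008), 618-622.

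[2] Ben-Tal, A. and Nemirovski, A.: On Polyhedral Approximations of the Second-Order Cone. *Mathematics of Operations Research*, Vol.26, (2001), 193-205.

[3] Bogomolov, Y., Fiorini, S., Maksimenko, A. and Pashkovich, K.: Small Extended Formulations for Cyclic Polytopes. *Discrete and Computational Geometry*, Vol.53, (2015), 809-816.

[4] Buchheim, C. and Kurtz, J.: Robust Combinatorial Optimization under Convex and Discrete Cost Uncertainty. *EURO Journal on Computational Optimization*, Vol.6, (2018), 211-238.

[5] Carstensen, P. J.: *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. Ph.D. Thesis, University of Michigan, 1983.

[6] Charnes, A. and Cooper, W. W.: Deterministic Equivalents for Optimizing and Satisficing under Chance Constraints. *Operations Research*, Vol.11, (1963), 18-39.

[7] Edmonds, J.: Matroids and the Greedy Algorithm. *Mathematical Programming*, Vol.1, (1971), 127-136.

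[8] Fawzi, H. and Parrilo, P. A.: Exponential Lower Bounds on Fixed-Size PSD Rank and Semidefinite Extension Complexity. arXiv:1311.2571, 2013.

[9] Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R. and de Wolf, R.: Exponential Lower Bounds for Polytopes in Combinatorial Optimization. *Journal of the ACM*, Vol.62, (2015), Article 17.

[10] Fredman, M. L., Komlós, J. and Szemerédi, E.: Storing a Sparse Table with O(1) Worst Case Access Time. *Journal of the ACM*, Vol.31, (1984), 538-544.

[11] Gajjar, K. and Radhakrishnan, J.: Parametric Shortest Paths in Planar Graphs. *Proceedings of FOCS*, 2019.

[12] Gusfield, D.: *Sensitivity Analysis for Combinatorial Optimization*. Ph.D. Thesis, University of California, Berkeley, 1980.

[13] Impagliazzo, R., Paturi, R. and Zane, F.: Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, Vol.63, (2001), 512-530.

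[14] Ishii, H., Shiode, S. and Nishida, T.: Chance Constrained Spanning Tree Problem. *Journal of the Operations Research Society of Japan*, Vol.24, No.2, (1981).

[15] Lee, J. R., Raghavendra, P. and Steurer, D.: Lower Bounds on the Size of Semidefinite Programming Relaxations. *Proceedings of STOC*, 2015.

[16] Martin, R. K.: Using Separation Algorithms to Generate Mixed Integer Model Reformulations. *Operations Research Letters*, Vol.10, (1991), 119-128.

[17] Mulmuley, K. and Shah, P.: A Lower Bound for the Shortest Path Problem. *Journal of Computer and System Sciences*, Vol.63, (2001), 253-267.

[18] Nikolova, E.: Approximation Algorithms for Reliable Stochastic Combinatorial Optimization. *Proceedings of APPROX*, 2010.

[19] Nikolova, E., Kelner, J. A., Brand, M. and Mitzenmacher, M.: Stochastic Shortest Paths via Quasi-convex Maximization. *Proceedings of ESA*, 2006.

[20] OpenAI: Exponential PSD Rank of Positively Shifted Matching Matrices. Preprint, github.com/openai/math, October 2026.

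[21] Yu, J. and Ahmed, S.: Polyhedral Results for a Class of Cardinality Constrained Submodular Minimization Problems. *Discrete Optimization*, Vol.24, (2017), 87-102.

[22] Yu, Q. and Küçükyavuz, S.: Strong Valid Inequalities for a Class of Concave Submodular Minimization Problems under Cardinality Constraints. *Mathematical Programming*, Vol.201, (2023); arXiv:2103.04398.

## Appendix. Relation between $P^q$ and $\mathcal P$

For $X\in\mathcal X$ the total cost is normal with mean $E(X)$. Its variance is $\sum_e\sigma_e^2x_e^2=D(X)^2$, because $x_e^2=x_e$. The chance constraint therefore reads
$$F\Big(\frac{f-E(X)}{D(X)}\Big)\ge\alpha,\qquad\text{that is,}\qquad f\ge E(X)+qD(X).$$
Since $q>0$, the map $(x,z)\mapsto(x,E(x)+qz)$ is an affine bijection. It takes the set $\{(X,z)\mid X\in\mathcal X,\ z\ge D(X)\}$ onto the feasible set of $P^q$, and so it takes $\mathcal P$ onto the convex hull of that set. All size bounds for $\mathcal P$ thus apply to this hull, for any fixed means and any fixed level $\frac12<\alpha<1$.
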